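# ERROR BOUNDS FOR THE INDEFINITELY PRECONDITIONED CONJUGATE GRADIENT METHOD WITH AN INFEASIBLE STARTING POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lukšan and Vlček proved that the conjugate gradient (CG) method with a constraint preconditioner solves a linear KKT system in at most $n-m+2$ iterations unless it breaks down. Their estimate of the convergence rate needs a starting point that satisfies the constraints. We obtain estimates without this assumption, in exact arithmetic and for an exactly applied preconditioner. Suppose that the reduced Hessian matrix is positive definite, and correct each iterate by subtracting its preconditioned residual. For every right-hand side and all $k\ge2$ except at most two consecutive values, the energy error of the corrected $k$-th iterate is at most $M^2$ times the error of the projected CG method after $k-2$ iterations. Here $M$ is the largest distance of a preconditioned eigenvalue from one. The factor, the delay and the number of exceptions are all optimal. We also prove a weaker estimate for nonsingular indefinite reduced Hessian matrices. Under explicit nondegeneracy conditions, we bound the uncorrected iterates and the smoothed residuals.

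**Keywords.** Equality constraints, KKT systems, indefinite preconditioners, conjugate gradient method, infeasible starting point, convergence rate, breakdown, residual smoothing.

## 1. Introduction

Consider the minimization of a smooth function of $n$ variables subject to $m<n$ equality constraints. Each step of the Newton method for this problem requires the solution $y^*=(d^*,v^*)$ of a system

$$
Ky+z=0,\qquad K=\begin{bmatrix}B&A\\A^T&0\end{bmatrix},\quad y=\begin{bmatrix}d\\v\end{bmatrix},\quad z=\begin{bmatrix}b\\c\end{bmatrix}. \tag{1}
$$

Here $B$ is symmetric, the columns of $A$ are the constraint gradients, and $c$ contains the current constraint values. We assume that $K$ is nonsingular. The columns of $Z$ form a basis of the null space of $A^T$.

Lukšan and Vlček [11] solve (1) by the smoothed CG method, started at zero, with the preconditioner

$$
C_4=\begin{bmatrix}D&A\\A^T&0\end{bmatrix}, \tag{2}
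$$

where $D$ is symmetric positive definite. Their two main results are as follows. If there is no breakdown, the method terminates within $n-m+2$ iterations [11, Theorem 9]. If $c=0$ and $Z^TBZ$ is positive definite, the $d$-components converge at the usual CG rate for the matrix

$$
H=(Z^TDZ)^{-1}Z^TBZ \tag{3}
$$

[11, Theorem 10]. For nonlinear constraints one normally has $c\ne0$, and then only the first result applies.

The termination result was refined by Keller, Gould and Wathen [10] and carried over to more general systems by Durazzi and Ruggiero [6]. The rate estimates known to us all use a feasible starting point. With such a point, the iteration reduces to the projected CG method studied by Gould, Hribar and Nocedal [7]. Rozložník and Simoncini [12] showed that the full residual may then fail to converge although the $d$-component does. The reduction was extended to other Krylov methods and to regularized systems in [8] and [5]; see also [2, Proposition 2.5].

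A feasible point costs one solve with (2), but starting from it produces a different sequence of iterates. Our purpose is to analyse the original sequence. Let $\tilde y_k$ be the $k$-th CG iterate, $\tilde s_k$ its residual and $C$ the preconditioner. Define the *corrected iterate*

$$
\hat y_k=(\hat d_k,\hat v_k)=\tilde y_k-C^{-1}\tilde s_k. \tag{4}
$$

The vector $C^{-1}\tilde s_k$ is computed by the method anyway, and $\hat y_k$ is not fed back into the recurrences. For $C=C_4$ we prove the following.

- Let $Z^TBZ$ be positive definite, let $M$ be the spectral radius of $I-H$, and let $\varepsilon_k$ be the $B$-norm error after $k$ projected CG iterations from the feasible point $\hat d_0$. For arbitrary $b$ and $c$,
$$
\varepsilon_k\le\|\hat d_k-d^*\|_B\le M^2\varepsilon_{k-2} \tag{5}
$$
for all $k\ge2$ except at most two consecutive values (Theorem 1). The upper bound is optimal (Theorem 5).

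- Suppose in addition that $1$ is not an eigenvalue of $H$ and that a certain quadratic form in $c$ is nonzero. Then the uncorrected vectors $\tilde d_k$ converge at the same rate, again with at most two exceptions. The constant is independent of $b$ and of the length of $c$ (Theorem 2).

- If $Z^TBZ$ is only nonsingular, the better of two successive corrected iterates is comparable with a projected MINRES iterate, except for at most two pairs (Theorem 3).

- A nondegeneracy condition is necessary for the method to reach $y^*$. Under it, the full smoothed residual obeys corresponding bounds at every iteration performed after the fifth, with a constant depending on the data (Theorem 4).

The recurrences can still break down. We therefore state the results for the iterates defined by the Galerkin condition. These are the computed iterates as long as the recurrences run.

The proofs use a bilinear form on polynomials that becomes positive semidefinite after multiplication by $(1-t)^2$. Such forms are known as double Geronimus transforms [4]. Convergence of the associated Padé approximants was studied by Gonchar, Rakhmanov, and Derevyagin and Derkach; see [3] and its references. Those results are asymptotic for a fixed form, whereas (5) is uniform in the right-hand side. For a positive definite inner product, bounds on the best Galerkin iterate for an indefinite matrix are given in [9] and [1].

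Section 2 describes the algorithm and proves three lemmas. Section 3 contains the estimates, and shows that Theorem 1 also covers the other two indefinite preconditioners of [11]. Section 4 gives examples establishing sharpness.

Arithmetic is exact throughout. For vectors, $\|\cdot\|$ is the Euclidean norm and $\|d\|_B^2=d^TBd$. The space of real polynomials of degree at most $k$ is denoted by $\mathcal P_k$.

## 2. Direction determination and residual polynomials

In this section $K$ and $C$ are arbitrary nonsingular symmetric matrices. The following algorithm is the inner iteration of [11], with its truncation tests omitted and the vectors (4) recorded.

**Algorithm 1.** Smoothed preconditioned CG method.

**Step 1:** Set $\tilde y_0=y_0=0$, $\tilde s_0=s_0=z$ and $j=0$.

**Step 2:** Compute $\tilde p_j=C^{-1}\tilde s_j$ and $\hat y_j=\tilde y_j-\tilde p_j$. If $\tilde s_j=0$, stop.

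**Step 3:** Set $\beta_j=\tilde p_j^T\tilde s_j$. Set $p_0=-\tilde p_0$ if $j=0$, and $p_j=-\tilde p_j+(\beta_j/\beta_{j-1})p_{j-1}$ otherwise. If $\beta_j=0$ or $p_j^TKp_j=0$, stop (breakdown).

**Step 4:** With $\gamma_j=\beta_j/p_j^TKp_j$, set $\tilde y_{j+1}=\tilde y_j+\gamma_jp_j$ and $\tilde s_{j+1}=\tilde s_j+\gamma_jKp_j$.

**Step 5:** Choose an affine combination $y_{j+1}$ of $y_j$ and $\tilde y_{j+1}$ whose residual $s_{j+1}=Ky_{j+1}+z$ has the least norm. Increase $j$ by one and go to Step 2.

Put $T=C^{-1}K$, $e_0=-y^*$ and $\mathcal K_k=\operatorname{span}\{Te_0,\dots,T^ke_0\}$. A *Galerkin iterate of index $k$* is a vector $\tilde y_k\in\mathcal K_k$ whose residual $\tilde s_k$ is orthogonal to $\mathcal K_k$. It has the form

$$
\tilde y_k-y^*=\varphi(T)e_0,\qquad \hat y_k-y^*=(I-T)\varphi(T)e_0, \tag{6}
$$

with $\varphi\in\mathcal P_k$ and $\varphi(0)=1$. We call $\varphi$ a *Galerkin polynomial of index $k$*.

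The usual CG relations $\tilde p_i^TC\tilde p_j=p_i^TKp_j=0$, $i\ne j$, do not require definiteness. They diagonalize the Gram matrices of $Te_0,\dots,T^je_0$ with respect to $C$ and $K$, with diagonal entries $\beta_i$ and $p_i^TKp_i$. Hence Algorithm 1 produces $\tilde y_k$ if and only if both Gram matrices are nonsingular for all $j\le k$. In that case $\tilde y_k$ is the unique Galerkin iterate of index $k$.

Fix a subspace $\mathcal L$ containing the range of $I-T$. Any such subspace is invariant under $T$. We work in one of two cases, each of which defines a matrix $S$ and $k$-dimensional polynomial spaces $V_k$.

**(K)** $K$ is positive semidefinite on $\mathcal L$. Put $S=K$ and $V_k=t\mathcal P_{k-1}$.

**(C)** $C$ is positive semidefinite on $\mathcal L$. Put $S=T^TCT=KT$ and $V_k=\mathcal P_{k-1}$.

In both cases $V_0=\{0\}$, the matrices $S$ and $ST$ are symmetric, and $|y|_S=(y^TSy)^{1/2}$ is a seminorm on $\mathcal L$. We assume that it is not identically zero. Its null space $\mathcal L_0$ consists of the vectors of $\mathcal L$ that are $S$-orthogonal to $\mathcal L$, so it is invariant under $T$. Thus $T$ induces a self-adjoint operator on the Euclidean space $\mathcal L/\mathcal L_0$. The spectrum $\Lambda$ of this operator consists of real nonzero eigenvalues of $T$. Set

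$$
M=\max_{\lambda\in\Lambda}|1-\lambda|,\qquad \underline\lambda=\min_{\lambda\in\Lambda}|\lambda|.
$$

For polynomials $f$ and $q$ define

$$
[f,q]=(f(T)e_0)^TS\,q(T)e_0,\qquad \langle f,q\rangle=[(1-t)f,(1-t)q],\qquad \|f\|=\langle f,f\rangle^{1/2}.
$$

We have $[tf,q]=[f,tq]$. In both cases the Galerkin condition reads $[\varphi,V_k]=0$, and (6) gives $|\hat y_k-y^*|_S=\|\varphi\|$. We shall compare this error with the nonincreasing sequence

$$
\varepsilon_k=\min\{\|q\|:\ q\in\mathcal P_k,\ q(0)=1\}. \tag{7}
$$

The second assertion of the first lemma is the termination argument of [11] and [10] in this notation.

**Lemma 1.** *Assume (K) or (C). There are distinct $\lambda_1,\dots,\lambda_N\in\Lambda$ and weights $\omega_i>0$ such that*

$$
\langle f,q\rangle=\sum_{i=1}^N\omega_if(\lambda_i)q(\lambda_i). \tag{8}
$$

*If $k\ge N+2$, then $y^*$ is a Galerkin iterate of index $k$, and every Galerkin polynomial of index $k$ satisfies $\|\varphi\|=0$.*

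**Proof.** To obtain (8), expand the class of $(I-T)e_0$ in $\mathcal L/\mathcal L_0$ into eigenvectors.

Let $q=\prod_i(1-t/\lambda_i)$ and $y=(I-T)q(T)e_0$. Then $y\in\mathcal L_0$, so $y^TS(I-T)=0$. Since $S(I-T)$ is symmetric and $S$ is nonsingular, $(I-T)y=0$. Hence

$$
(I-T)^2q(T)e_0=0, \tag{9}
$$

and $y^*$ is a Galerkin iterate for $k\ge N+2$. For such $k$, any Galerkin polynomial satisfies $\langle\varphi,V_N\rangle=[\varphi,(1-t)^2V_N]=0$. Elements of $V_N$ take arbitrary values at the nonzero points $\lambda_i$, so $\|\varphi\|=0$. □

By (8), $\|\cdot\|$ is a norm on $V_N$, and every polynomial $f$ satisfies

$$
\|(1-t)f\|\le M\|f\|,\qquad \|tf\|\ge\underline\lambda\|f\|.
$$

Choose $\pi_k\in V_k$, $1\le k\le N$, orthonormal with respect to $\langle\cdot,\cdot\rangle$. Let $P_kf=\sum_{i\le k}\langle f,\pi_i\rangle\pi_i$ be the orthogonal projection of $f$ onto $V_k$.

For $1\le k\le N+1$, the form $[\cdot,\cdot]$ is positive definite on the hyperplane $(1-t)V_{k-1}=\{f\in V_k:f(1)=0\}$. So there is a unique $u_k\in V_k$ with

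$$
u_k(1)=1,\qquad [u_k,(1-t)V_{k-1}]=0. \tag{10}
$$

Put $\delta_k=[u_k,u_k]$ and, for $k\le N$, $\zeta_k=[u_k,(1-t)\pi_k]$. The form is nonsingular on $V_k$ exactly when $\delta_k\ne0$. The next lemma shows that $\delta_k$ decreases too quickly to remain small relative to $\|u_k\|^2$.

**Lemma 2.** *Assume (K) or (C).*

*(a) For $1\le k\le N$,*

$$
u_{k+1}=u_k-\zeta_k(1-t)\pi_k,\qquad \delta_{k+1}=\delta_k-\zeta_k^2. \tag{11}
$$

*(b) We have $\langle u_j,V_{j-2}\rangle=0$ for $2\le j\le N+1$. If $1\le k\le j-2$, then*

$$
0<\|u_k\|^2+\|u_j\|^2\le M^2(\delta_k-\delta_j). \tag{12}
$$

*(c) If $1\le k\le N+1$ and $\delta_k\ne0$, then for every polynomial $q$ the polynomial*

$$
G_kq=(1-t)(I-P_{k-1})\big((1-t)q\big)-\frac{\langle q,u_k\rangle}{\delta_k}\,u_k \tag{13}
$$

*satisfies $G_kq-(1-t)^2q\in V_k$ and $[G_kq,V_k]=0$.*

**Proof.** (a) The polynomial $u_k-\zeta_k(1-t)\pi_k$ satisfies (10) with $k+1$ in place of $k$. Expanding $[u_{k+1},u_{k+1}]$ gives the second identity.

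(b) The first assertion follows from (10), since $(1-t)^2V_{j-2}\subset(1-t)V_{j-1}$. In particular, $\langle u_k,u_j\rangle=0$. By (11),

$$
u_k-u_j=(1-t)g,\qquad g=\sum_{i=k}^{j-1}\zeta_i\pi_i\in V_{j-1},\qquad \|g\|^2=\delta_k-\delta_j. \tag{14}
$$

Hence $\|u_k\|^2+\|u_j\|^2=\|(1-t)g\|^2\le M^2(\delta_k-\delta_j)$. Finally, $\|u_k\|>0$ because $u_k$ is a nonzero element of $V_N$.

(c) The inclusion is clear from (13). For $f\in V_{k-1}$,

$$
[G_kq,(1-t)f]=\langle(I-P_{k-1})((1-t)q),f\rangle=0.
$$

By (10), $[G_kq,u_k]=[(1-t)^2q,u_k]-\langle q,u_k\rangle=0$. These test polynomials span $V_k$. □

Lemma 2 suffices for the main theorem. The two theorems after it need a further estimate. Call an index $2\le k\le N+1$ *regular* if

$$
\delta_k\ne0,\qquad \|u_k\|^2\le2M^2|\delta_k|, \tag{15}
$$

and at least one of the following holds:

$$
\text{(i)}\ \ \zeta_{k-1}^2\le2|\delta_k|;\qquad\qquad \text{(ii)}\ \ k\le N\ \text{ and }\ \zeta_k^2\le2|\delta_k|.
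$$

**Lemma 3.** *Assume (K) or (C). All indices $2\le k\le N+1$, except at most two consecutive ones, are regular. For a regular $k$, put*

$$
\chi=(1-t)\pi_{k-1}-\frac{\zeta_{k-1}}{\delta_k}u_k,\qquad \psi=G_k\pi_{k-1}.
$$

*Then*

$$
\big|[u_k,(1-t)u_k]\big|\le2M|\delta_k|,\qquad \|\chi\|\,\|\psi\|\le9M^3. \tag{16}
$$

**Proof.** (a) Let $2\le k\le j-2$ and $j\le N+1$. By (12), $\Delta=\delta_k-\delta_j$ is positive, and either $\Delta\le2|\delta_k|$ or $\Delta\le2|\delta_j|$. By (11) and (12), $\zeta_k^2$ and $\zeta_{j-1}^2$ are at most $\Delta$, while $\|u_k\|^2$ and $\|u_j\|^2$ are at most $M^2\Delta$. So $k$ or $j$ is regular. This proves the first assertion.

(b) Put $f=(I-P_{k-1})((1-t)\pi_{k-1})$ and $\eta=\langle u_k,\pi_{k-1}\rangle$, so that $\psi=(1-t)f-\eta u_k/\delta_k$. By (11), $u_k+\zeta_{k-1}f\in V_{k-1}$, and $f$ is orthogonal to $V_{k-1}$. Therefore

$$
\|f\|\le M,\qquad |\zeta_{k-1}|\,\|f\|\le\|u_k\|,\qquad |\eta|\le\|u_k\|.
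$$

From (10) we get

$$
[u_k,(1-t)f]=\eta,\qquad [u_k,(1-t)u_k]=-\zeta_{k-1}\eta.
$$

If $k\le N$, then $f=\pm\|f\|\pi_k$, and so $|\eta|=|\zeta_k|\,\|f\|$.

In case (i), (15) gives $|\zeta_{k-1}|\,\|u_k\|\le2M|\delta_k|$. It follows that $|\zeta_{k-1}\eta|\le2M|\delta_k|$, that $\|\chi\|\le3M$, and that $\|\psi\|\le M^2+\|u_k\|^2/|\delta_k|\le3M^2$.

In case (ii), (15) gives $|\zeta_k|\,\|u_k\|\le2M|\delta_k|$. It follows that $|\zeta_{k-1}\eta|=|\zeta_{k-1}|\,\|f\|\,|\zeta_k|\le2M|\delta_k|$, that $\|\psi\|\le3M\|f\|$, and that $\|f\|\,\|\chi\|\le M^2+\|u_k\|^2/|\delta_k|\le3M^2$.

Both cases yield (16). □

## 3. Preconditioning

We now return to the system (1) and identify the objects of Section 2 for the indefinite preconditioners of [11], taken with complete decompositions.

1) *The constraint preconditioner $C_4$.* The last $m$ rows of $C_4-K$ vanish. Hence the range of $I-T=C_4^{-1}(C_4-K)$ lies in $\mathcal L=\{(d,v):A^Td=0\}$. In particular, every corrected iterate is feasible. The leading block of $C_4^{-1}$ is $Z(Z^TDZ)^{-1}Z^T$, so the $d$-component of $T(d,v)$ is

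$$
d+Z(Z^TDZ)^{-1}Z^T(B-D)d. \tag{17}
$$

For $d=Z\xi$ this equals $ZH\xi$. On $\mathcal L$ we have $y^TKy=d^TBd$ and $y^TC_4y=d^TDd$. Thus (K) holds if $Z^TBZ$ is positive definite, and (C) always holds. In both cases $\mathcal L_0=\{(0,v)\}$ and $\Lambda$ is the spectrum of $H$, so $N\le n-m$. Put $\kappa=\max_\Lambda|\lambda|/\underline\lambda$.

In case (K), $|\hat y_k-y^*|_S=\|\hat d_k-d^*\|_B$, and (7) is the error of the projected CG method started at $\hat d_0$. The classical Chebyshev estimate gives

$$
\varepsilon_k\le2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k\varepsilon_0. \tag{18}
$$

In case (C), $|\hat y_k-y^*|_S$ is the $(Z^TDZ)^{-1}$-norm of the reduced gradient $Z^T(B\hat d_k+b)$. Then (7) is the residual norm of the projected MINRES method [8] started at $\hat d_0$. Chebyshev polynomials in $t^2$ give

$$
\varepsilon_k\le2\left(\frac{\kappa-1}{\kappa+1}\right)^{\lfloor k/2\rfloor}\varepsilon_0. \tag{19}
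$$

2) *Preconditioners that modify the Schur complement.* Let $B$ be nonsingular, and let $F=A^TB^{-1}A$, $D_2$ and $D_3$ be symmetric positive definite. Consider

$$
C_2=\begin{bmatrix}B&A\\A^T&F-D_2\end{bmatrix},\qquad C_3=\begin{bmatrix}B&A\\A^T&-D_3\end{bmatrix}.
$$

Now the first $n$ rows of $C-K$ vanish, and we take $\mathcal L=\{(d,v):Bd+Av=0\}$. On this subspace $y^TKy=-v^TFv$. Thus (K) holds after the signs of $K$, $C$ and $z$ are reversed, which does not change the iterates. The set $\Lambda$ is the spectrum of $D_2^{-1}F$ or of $(F+D_3)^{-1}F$, respectively.

The following theorem is our main result.

**Theorem 1.** *Assume (K), and let $z$ be arbitrary. There is an integer $l$ with the following property. For every $k\ge2$ with $k\notin\{l,l+1\}$, a Galerkin iterate of index $k$ exists, and every such iterate satisfies*

$$
\varepsilon_k\le|\hat y_k-y^*|_S\le M^2\varepsilon_{k-2}. \tag{20}
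$$

*In particular, if $C=C_4$ and $Z^TBZ$ is positive definite, then for these $k$*

$$
\|\hat d_k-d^*\|_B\le2M^2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{k-2}\|\hat d_0-d^*\|_B. \tag{21}
$$

**Proof.** The lower bound follows from (7), and (21) follows from (20) and (18). Lemma 1 settles $k\ge N+2$, so let $2\le k\le N+1$.

Define $l$ as the first index $j\in\{1,\dots,N+1\}$ for which the condition

$$
\delta_j>0\quad\text{and}\quad\|u_j\|^2\le M^2\delta_j \tag{22}
$$

fails. Put $l=N+2$ if there is none. We shall prove that, for $k\notin\{l,l+1\}$,

$$
\delta_k\ne0\quad\text{and}\quad|\langle G_kq,q\rangle|\le M^2\|q\|^2\ \text{ for all polynomials }q. \tag{23}
$$

Write $a(q)=\|(I-P_{k-1})((1-t)q)\|^2$, so that $0\le a(q)\le M^2\|q\|^2$. When $\delta_k\ne0$, formula (13) shows that the bilinear form $\langle G_kq,f\rangle$ is symmetric and that

$$
\langle G_kq,q\rangle=a(q)-\frac{\langle q,u_k\rangle^2}{\delta_k}. \tag{24}
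$$

(a) Let $k<l$. By (22), the right-hand side of (24) is a difference of two numbers in $[0,M^2\|q\|^2]$. This gives (23).

(b) Let $k\ge l+2$. Then $l\le N-1$, so $\|u_l\|>0$, and $M>0$ by (12). The failure of (22) at $l$ therefore implies

$$
\delta_l<\|u_l\|^2/M^2. \tag{25}
$$

Neither $a(q)$ nor $\langle q,u_k\rangle$ changes if an element of $V_{k-2}$ is added to $q$. Replacing $q$ by $(I-P_{k-2})q$ does not increase its norm, so we may assume $\langle q,V_{k-2}\rangle=0$. Then both $q$ and $u_k$ are orthogonal to $u_l$.

By (14), $u_l-u_k=(1-t)g$ with $g\in V_{k-1}$ and $\|g\|^2=\delta_l-\delta_k$. Put $f=u_l/M^2-q$. Since $u_l\in V_{k-2}$, we have $a(f)=a(q)$. Consequently,

$$
\begin{aligned}
\frac{2\|u_l\|^2}{M^2}+2\langle q,u_k\rangle
&=2\langle f,u_l-u_k\rangle=2\langle P_{k-1}((1-t)f),g\rangle\\
&\le\|(1-t)f\|^2-a(q)+\|g\|^2\\
&\le\frac{\|u_l\|^2}{M^2}+M^2\|q\|^2-a(q)+\delta_l-\delta_k.
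\end{aligned}
$$

Together with (25), this gives

$$
M^2\|q\|^2-a(q)-2\langle q,u_k\rangle-\delta_k>0.
$$

The choice $q=0$ shows that $\delta_k<0$. Replacing $q$ by $\theta q$ gives a polynomial in $\theta$, of degree at most two, that is positive on the real line. Hence

$$
\langle q,u_k\rangle^2\le|\delta_k|\big(M^2\|q\|^2-a(q)\big).
$$

By (24), $0\le\langle G_kq,q\rangle\le M^2\|q\|^2$. This gives (23).

(c) By symmetry and polarization, (23) implies $\|G_kq\|\le M^2\|q\|$. Choose $q\in\mathcal P_{k-2}$ with $q(0)=1$ and $\|q\|=\varepsilon_{k-2}$. In case (K) all elements of $V_k$ vanish at zero, so Lemma 2(c) shows that $\varphi=G_kq$ is a Galerkin polynomial of index $k$. It is unique because $\delta_k\ne0$. Thus $\|\varphi\|\le M^2\varepsilon_{k-2}$. □

Theorem 1 compares with $\varepsilon_{k-2}$ itself. Every estimate for the projected CG method, including those for clustered eigenvalues, therefore carries over. Since $\varepsilon_{n-m}=0$ for $C_4$, the two extra iterations in the count $n-m+2$ of [11] now appear as a delay valid throughout the process.

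Multipliers of corresponding accuracy are obtained by applying the correction (4) once more. For $C_4$, the error of the resulting vector is $C_4^{-1}((D-B)(\hat d_k-d^*),0)$, which is controlled by (21).

Breakdown is rare in the following sense. Let $C=C_4$, let $Z^TBZ$ be positive definite, and let $c\ne0$. Replacing $b$ by $b+\theta Ac$ adds $(0,\theta c)$ to $e_0$. In both cases (K) and (C), this adds $2\theta\|c\|^2f(1)q(1)$ to $[f,q]$, and hence $2\theta\|c\|^2$ to each $\delta_k$. So Algorithm 1 performs $N+1$ iterations without breakdown for all but at most $2N+2$ values of $\theta$.

We next consider the uncorrected vectors $\tilde d_k$, which are the subject of [11, Theorem 10] for $c=0$. Suppose that $1\notin\Lambda$, and put $\mu=\min_\Lambda|1-\lambda|$. Then $Z^T(B-D)Z$ is nonsingular, so there is a unique vector $d_c$ with

$$
A^Td_c=c,\qquad Z^T(B-D)d_c=0.
$$

The number $\sigma=d_c^T(B-D)d_c$ is a quadratic form in $c$.

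**Theorem 2.** *Let $C=C_4$, let $Z^TBZ$ be positive definite, and take $\varepsilon_k$ from case (K). Assume that $1\notin\Lambda$ and $\sigma\ne0$, and put $\tau=|\sigma|/\|d_c\|_D^2$. For all $k\ge2$ except at most two consecutive values, a Galerkin iterate of index $k$ exists, and every such iterate satisfies*

$$
\|\tilde d_k-d^*\|_D\le3M^2\left(\frac1{\mu\sqrt{\underline\lambda}}+\frac1{\sqrt{\mu\tau}}\right)\varepsilon_{k-2}. \tag{26}
$$

**Proof.** (a) Write $-d^*=d_c+Z\xi$. By (17), the $d$-component of $f(T)e_0$ is $f(1)d_c+Zf(H)\xi$. In particular, $\|f\|=\|Z(I-H)f(H)\xi\|_B$, and

$$
\|\tilde d_k-d^*\|_D\le|\varphi(1)|\,\|d_c\|_D+\frac{\|\varphi\|}{\mu\sqrt{\underline\lambda}}. \tag{27}
$$

Since $K(I-T)=T^T(C_4-K)$, we also have

$$
\begin{aligned}
[f,(1-t)q]&=\big(f(1)d_c+ZHf(H)\xi\big)^T(D-B)\big(q(1)d_c+Zq(H)\xi\big)\\
&=-\sigma f(1)q(1)+(f(H)\xi)^TZ^TBZ(I-H)q(H)\xi\\
&=-\sigma f(1)q(1)+\sum_{i=1}^N\frac{\omega_if(\lambda_i)q(\lambda_i)}{1-\lambda_i}.
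\end{aligned} \tag{28}
$$

(b) If $k\ge N+2$, Lemma 1 gives existence and $\|\varphi\|=0$. The Galerkin condition $[\varphi,(1-t)t]=0$ and (28) then give $\varphi(1)=0$. Hence $\tilde d_k=d^*$.

(c) By Lemma 3, it remains to treat regular indices $k$. Choose $q$ as in part (c) of the preceding proof. Then $\varphi=G_kq$ is the unique Galerkin polynomial, and (13) and (15) imply

$$
\|\varphi\|\le3M^2\varepsilon_{k-2},\qquad \varphi(1)^2=\frac{\langle q,u_k\rangle^2}{\delta_k^2}\le\frac{2M^2\varepsilon_{k-2}^2}{|\delta_k|}.
$$

Apply (28) with both polynomials equal to $u_k$. Using (15), (16) and $\mu\le M$, we obtain

$$
|\sigma|\le\frac{\|u_k\|^2}{\mu}+2M|\delta_k|\le\frac{4M^2|\delta_k|}{\mu}.
$$

Thus $|\sigma|\varphi(1)^2\le8M^4\varepsilon_{k-2}^2/\mu$. Substitution into (27) proves (26). □

The number $\tau$ depends on the right-hand side only through the direction of $c$. So the constant in (26) does not grow when $c$ is scaled towards zero. If $B-D$ is positive or negative definite, then $\mu$ and $\tau$ are at least the smallest absolute eigenvalue of $D^{-1}B-I$, and one constant serves for all $b$ and all $c\ne0$.

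Far from a minimizer, the reduced Hessian matrix can be indefinite. The next theorem applies to $C_4$ for every nonsingular $K$, with $\varepsilon_k$ bounded by (19). Its proof uses a form of the classical Christoffel–Darboux identity.

**Theorem 3.** *Assume (C), and let $z$ be arbitrary. For all $k\ge3$ except at most two consecutive values, there is a Galerkin iterate of index $i\in\{k-1,k\}$ such that*

$$
|\hat y_i-y^*|_S\le\frac{18M^3}{\underline\lambda}\,\varepsilon_{k-3}. \tag{29}
$$

**Proof.** By Lemmas 1 and 3, we may assume that $k$ is regular. Take $\chi\in\mathcal P_{k-1}$ and $\psi\in\mathcal P_k$ from Lemma 3.

(a) For $f\in V_{k-1}$, (10) gives $[\chi,(1-t)f]=\langle\pi_{k-1},f\rangle$. Also $[u_k,u_{k-1}]=\delta_k$, so $[\chi,u_{k-1}]=0$. The space $V_{k-1}$ is spanned by $u_{k-1}$ and $(1-t)V_{k-2}$. Together with Lemma 2(c), this shows that

$$
[\chi,\mathcal P_{k-2}]=0,\qquad[\chi,(1-t)\pi_{k-1}]=1,\qquad[\psi,\mathcal P_{k-1}]=0. \tag{30}
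$$

Hence $\chi/\chi(0)$ and $\psi/\psi(0)$, when defined, are Galerkin polynomials of indices $k-1$ and $k$.

(b) Put $\chi_1=(\chi-\chi(0))/t$, $\psi_1=(\psi-\psi(0))/t$ and $\Phi=\chi\psi_1-\psi\chi_1$. Then

$$
t\Phi=\chi(0)\psi-\psi(0)\chi.
$$

Since $\psi-(1-t)^2\pi_{k-1}\in\mathcal P_{k-1}$, we have $\psi_1+(1-t)\pi_{k-1}\in\mathcal P_{k-2}$. By (30),

$$
[\Phi,1]=[\chi,\psi_1]-[\psi,\chi_1]=-1,\qquad[\Phi,t\mathcal P_{k-2}]=0.
$$

Choose $q\in\mathcal P_{k-3}$ with $q(0)=1$ and $\|q\|=\varepsilon_{k-3}$. Then $(1-t)^2q-1\in t\mathcal P_{k-2}$, so $\langle\Phi,q\rangle=-1$. It follows that

$$
1\le\|\Phi\|\,\varepsilon_{k-3}\le\frac{\varepsilon_{k-3}}{\underline\lambda}\Big(|\chi(0)|\,\|\psi\|+|\psi(0)|\,\|\chi\|\Big).
$$

One of the two terms in parentheses is at least $\underline\lambda/(2\varepsilon_{k-3})$. If it is the first, then $\chi(0)\ne0$ and

$$
\|\chi/\chi(0)\|\le2\|\chi\|\,\|\psi\|\,\varepsilon_{k-3}/\underline\lambda.
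$$

If it is the second, the same bound holds for $\psi/\psi(0)$. Now apply (16). □

The accuracy tests in [11] use the smoothed residual $s_k$, so we finally bound this vector. Let $Q$ be the spectral projector of $T$ for the eigenvalue $1$, and let $\mathcal W$ be its null space. Write

$$
e_0=\bar e+w,\qquad \bar e=Qe_0,\qquad w\in\mathcal W.
$$

Let $\nu\ge0$ be the least integer with $(I-T)^\nu\bar e=0$. By (9), $\nu\le3$. Our nondegeneracy condition is

$$
\nu=0\qquad\text{or}\qquad\bar e^TK(I-T)^{\nu-1}\bar e\ne0. \tag{31}
$$

Let $X$ and $W$ have the columns $(I-T)^i\bar e$ and $(I-T)^iw$, $0\le i<\nu$, respectively.

**Theorem 4.** *Assume (K) or (C). If (31) fails, Algorithm 1 ends in a breakdown. If (31) holds, then*

$$
\Pi=I-X(X^TKTX)^{-1}W^TKT,\qquad \Gamma=\max\{\|K\Pi y\|:\ y\in\mathcal W,\ |(I-T)y|_S\le1\}
$$

*are well defined, with $\Pi=I$ for $\nu=0$. Every smoothed residual produced by Algorithm 1 then satisfies*

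$$
\begin{aligned}
\|s_k\|&\le\Gamma M^2\,\varepsilon_{k-4}&&\text{in case (K), for }k\ge5,\\
\|s_k\|&\le18\,\Gamma M^3\,\varepsilon_{k-5}/\underline\lambda&&\text{in case (C), for }k\ge6.
\end{aligned} \tag{32}
$$

**Proof.** The projector $Q$ is a polynomial in $T$. Hence its range is orthogonal to $\mathcal W$ with respect to both $K$ and $KT$.

(a) Suppose that (31) fails. The nonzero vector $e'=(I-T)^{\nu-1}\bar e$ lies in $\mathcal X=\operatorname{span}\{T^je_0:j\ge0\}$ and satisfies $Te'=e'$. Therefore $e'^TKT^je_0=e'^TK\bar e=0$ for all $j$, and the form $K$ is singular on $\mathcal X$.

If the algorithm produced $\tilde y_k=y^*$, then (6) would give $\dim\mathcal X\le k$, so that $\mathcal X=\mathcal K_k$. This contradicts the nonsingularity of the Gram matrix. The number of iterations is finite, so a breakdown occurs.

(b) Suppose that (31) holds. For $\nu\ge1$, the Hankel matrix $X^TKTX$ vanishes below its antidiagonal, and its antidiagonal entries equal the number in (31). It is therefore nonsingular.

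The matrix $I-T$ is invertible on $\mathcal W$, so $\mathcal W\subset\mathcal L$. The form $S$ is semidefinite on $\mathcal W$, and it is nonsingular there by the orthogonality noted above. Hence $|(I-T)y|_S$ is a norm on $\mathcal W$, and $\Gamma$ is finite.

Let $\varphi$ be a Galerkin polynomial of index $j\ge3$. Write $\varphi(T)e_0=X\xi+y$ with $y=\varphi(T)w\in\mathcal W$. The columns of $T(X+W)$ lie in $\mathcal K_j$, so the Galerkin condition gives

$$
X^TKTX\xi+W^TKTy=0.
$$

Thus $\varphi(T)e_0=\Pi y$. By orthogonality,

$$
\|\varphi\|^2=|(I-T)X\xi|_S^2+|(I-T)y|_S^2\ge|(I-T)y|_S^2.
$$

Consequently $\|\tilde s_j\|=\|K\Pi y\|\le\Gamma\|\varphi\|$.

(c) Step 5 ensures that $\|s_k\|\le\|\tilde s_j\|$ for all $j\le k$. At least one of $k-2$, $k-1$, $k$ is not exceptional in Theorem 1, and the same is true in Theorem 3. The iterates supplied by those theorems have indices at least $3$. Part (b) and the monotonicity of (7) now give (32). □

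Condition (31) holds for almost every $z$. Indeed, it is trivial if $Q=0$. Otherwise, let $\nu_*$ be the largest size of a Jordan block of $T$ at $1$. The symmetric matrix $K(I-T)^{\nu_*-1}Q$ is nonzero, and (31) holds whenever its quadratic form does not vanish at $e_0$.

The condition also holds under the assumptions of Theorem 2. There $\nu\le2$ by (9), and $\bar e^TK(I-T)\bar e=-\sigma$ by (28). Unlike the constant in Theorem 1, $\Gamma$ depends on $z$ and can be large for nearly degenerate data.

## 4. Examples

A single constraint is enough to show the limits of these results. Let $\lambda_1,\dots,\lambda_N$ be distinct positive numbers different from $1$, and let $\alpha$ and $\sigma$ be real. Take $m=1$, $n=N+1$, $C=C_4$ and

$$
\begin{gathered}
A=(1,0,\dots,0)^T,\qquad D=I,\qquad B=\operatorname{diag}(1+\sigma,\lambda_1,\dots,\lambda_N),\\
e_0=\big(1,\dots,1,(\alpha-1-\sigma)/2\big)^T,\qquad z=Ke_0.
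\end{gathered} \tag{33}
$$

Here $c=1$, and $\sigma$ has the same meaning as in Theorem 2. On the coordinates $(d_1,v)$, the matrix $T$ acts as $\begin{bmatrix}1&0\\\sigma&1\end{bmatrix}$. The form of case (K) is therefore

$$
[f,q]=\sum_{i=1}^N\lambda_if(\lambda_i)q(\lambda_i)+\alpha\,(fq)(1)+\sigma\,(fq)'(1), \tag{34}
$$

and that of case (C) is $[tf,q]$.

In either case $\alpha$ enters only through the term $\alpha f(1)q(1)$, so $u_k$ and $\delta_k-\alpha$ are independent of $\alpha$. For fixed $\sigma$, Algorithm 1 thus performs $N+1$ iterations for all but finitely many $\alpha$. Below we use case (K). The quantities $\langle\cdot,\cdot\rangle$, $M$ and $\varepsilon_k$ do not depend on $\alpha$ or $\sigma$.

**Theorem 5.** *The systems (33) have the following properties.*

*(a) Let all $\lambda_i>1$ and $2\le k\le N$. There are $\sigma$ and $\alpha_0$ such that, for $\alpha=\alpha_0$, no Galerkin iterate of index $k$ or $k+1$ exists. As $\alpha\to\alpha_0$, both $\|\hat d_k-d^*\|_B$ and $\|\hat d_{k+1}-d^*\|_B$ tend to infinity.*

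*(b) Let $M>0$, $N\ge1$ and $0<\theta<1$ be given. There is a system with these values of $M$ and $N$ for which Algorithm 1 performs $N+1$ iterations and, for all $2\le k\le N+1$,*

$$
\|\hat d_k-d^*\|_B\ge(1-\theta)^3M^2\varepsilon_{k-2}>0,\qquad\varepsilon_{k-1}\le\theta\varepsilon_{k-2}. \tag{35}
$$

*(c) If $\alpha=\sigma=0$ and all $\lambda_i\le1/3$, then Algorithm 1 performs $N$ iterations, and $\|\tilde d_k-d^*\|\ge2^k$ for $1\le k\le N$.*

**Proof.** (a) The polynomial $\pi_k/t$ is orthogonal to $\mathcal P_{k-2}$ for the positive weights $\omega_i\lambda_i^2$. Its zeros lie in the convex hull of the $\lambda_i$, so $u=\pi_k/\pi_k(1)$ is defined. Moreover, $\langle u,1\rangle\ne0$. Otherwise $u$ would be orthogonal to all of $\mathcal P_{k-1}$, contradicting $\langle u,u/t\rangle>0$.

Using (34), choose $\sigma$ so that $[u,t(1-t)]=0$, and then $\alpha=\alpha_0$ so that $[u,t]=0$. Since

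$$
V_{k+1}=\operatorname{span}\{t,\ t(1-t)\}+(1-t)^2V_{k-1},
$$

we obtain $[u,V_{k+1}]=0$. A Galerkin polynomial $\varphi$ of index $k$ or $k+1$ would satisfy $\varphi-(1-t)^2\in V_{k+1}$. This gives $0=[\varphi,u]=\langle1,u\rangle$, a contradiction.

For general $\alpha$ we have $u_k=u_{k+1}=u$ and $\delta_k=\delta_{k+1}=\alpha-\alpha_0$. If $\alpha\ne\alpha_0$, the two Galerkin polynomials are $G_k1$ and $G_{k+1}1$. By (13), their norms tend to infinity as $\alpha\to\alpha_0$.

(b) Choose the $\lambda_i$ in $[1+(1-\theta)M,\,1+M]$ with $\lambda_N=1+M$. Multiplication by $1-t/\lambda_N$ proves the second inequality in (35). Also $\varepsilon_{k-2}>0$, because $k-2<N$.

Let $\sigma\to\infty$, choosing $\alpha\in[0,1]$ each time so that $N+1$ iterations are performed. Suppose that the first inequality fails for a fixed $k$ along a sequence of values of $\sigma$ tending to infinity. Then the values $\varphi(\lambda_i)$ stay bounded. Testing the Galerkin condition with $t(1-t)$ and $t(2-t)$ gives

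$$
\sigma\varphi(1)=O(1),\qquad\alpha\varphi(1)+\sigma\varphi'(1)=O(1).
$$

Hence $\varphi(1)\to0$ and $\varphi'(1)\to0$. Write

$$
\varphi=(1-t)^2q+\varphi(1)+\varphi'(1)(t-1),\qquad q\in\mathcal P_{k-2}.
$$

Then $q(0)\to1$, so $\liminf\|\varphi\|\ge(1-\theta)^2M^2\varepsilon_{k-2}$. This is a contradiction. Since there are finitely many $k$, (35) holds for all of them once $\sigma$ is large enough.

(c) Both forms are now positive definite on $V_N$, so $N$ iterations are performed. The Galerkin polynomial of index $k$ is an orthogonal polynomial for positive weights at the $\lambda_i$. Its $k$ zeros $t_j$ lie in $(0,1/3]$. The first component of $\tilde d_k-d^*$ is $\varphi(1)=\prod_j(1-1/t_j)$, whose modulus is at least $2^k$. □

We draw the following conclusions.

- By Theorem 5(a), the two exceptions in Theorem 1 can occur at any prescribed position. Their number cannot be reduced by enlarging the constant, even for runs in which both iterates are computed.

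- By Theorem 5(b), the factor $M^2$ cannot be lowered. Nor can $\varepsilon_{k-2}$ be replaced by $\varepsilon_{k-1}$ with a constant depending only on $M$. Both statements remain true if any fixed number of exceptions is allowed.

- By Theorem 5(c), the estimate of [11, Theorem 10] does not extend unchanged to $c\ne0$, even if $B$ is positive definite and $\kappa$ is arbitrarily close to one. Some correction, as in Theorem 1, or some restriction on the data, as in Theorem 2, is needed.

- For $C_4$ and a positive definite reduced Hessian matrix, the corrected iterates are never better in the $B$-norm than those of the projected method started at $\hat d_0$. Outside the two exceptional steps, they lose at most two iterations and the factor $M^2$. Incomplete decompositions and rounding errors are not covered by this analysis.
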